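# Extracting randomness from monotone high-dimensional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close to uniform a deterministic algorithm can make a single draw from an unknown monotone distribution over $\{-1,1\}^n$ with min-entropy $k$. We determine the answer for all $k\ge \mathrm{polylog}(n)$. Let $\tau\ge 1/2$ be the parameter of the product distribution whose Shannon entropy is $k$, and let $R=\tau/(1-\tau)$. We give a polynomial-time algorithm that outputs $k-\mathrm{polylog}(n)$ bits such that, up to statistical distance $o(1)$, no outcome is more than $R$ times as likely as any other. No function achieves a ratio smaller than $(1-o(1))R$. In particular, the optimal extraction error is $\frac{\sqrt R-1}{\sqrt R+1}\pm o(1)$ and the optimal entropy gap is $\log R\pm o(1)$. The proof is an edge-counting argument, applied to a map that distributes the neighbors of almost every draw evenly over its range. We also show that the entropy promise can be dropped, because a draw from a monotone distribution certifies its own entropy. The same method gives the optimal many-bit error for strong Santha–Vazirani sources.

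## 1 Introduction

A distribution $p$ over $\{-1,1\}^n$ is *monotone* if $p(y)\ge p(x)$ whenever $y\ge x$ coordinatewise. Rubinfeld and Servedio [15] showed that $\tilde O(n)$ draws suffice to test whether such a distribution is uniform, although estimating its entropy takes exponentially many. Suppose that the distribution is not uniform. Can a draw from it still be turned into uniform bits? We allow one draw and no auxiliary randomness. (Given two independent draws, one could ignore monotonicity and use a two-source extractor [4].)

Two special cases suggest a positive answer. If a monotone distribution over the totally ordered domain $\{1,\dots,N\}$ has min-entropy $k$, then a telescoping sum shows that a draw reduced modulo $2^m$ is $2^{m-k}$-close to uniform. Over the cube, the main sample lower bounds of [15] use distributions with a *subcube decomposition*, that is, mixtures of uniform distributions on monotone subcubes. If such a mixture has min-entropy $k$, then subcubes of dimension at most $k-j$ have total weight at most $2^{-j}$. Extractors for bit-fixing and zero-fixing sources [9, 6] therefore apply, with vanishing error.

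As noted in [15], not every monotone distribution has such a decomposition. To our knowledge, extraction from general monotone distributions has not been studied. It turns out that the error need not vanish, but that it can be determined exactly.

**Our results.** Call a distribution *$R$-flat* if no outcome is more than $R$ times as likely as any other. Let $\mathcal P_\tau$ be the product distribution in which each bit is 1 with probability $\tau$. Given $k$, choose $\tau\ge1/2$ so that $\mathcal P_\tau$ has Shannon entropy $k$, and put $R=\tau/(1-\tau)$.

Our main result (Theorem 6) is a polynomial-time map to $k-\mathrm{polylog}(n)$ bits that takes every monotone distribution of min-entropy $k$ to within $\mathrm{polylog}(n)/\sqrt k$ of an $R$-flat distribution. Thus a randomized algorithm with error probability $\beta$, run once on these bits, errs with probability at most
$$\frac{R\beta}{1-\beta+R\beta}+o(1).$$
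A matching lower bound (Theorem 11) shows that this one map is optimal for every $\beta$ simultaneously, even among functions that are not efficiently computable.

For example, at the entropy of $\mathcal P_{4/5}$, which is about $0.722n$, essentially all of the entropy can be extracted with statistical error $1/3+o(1)$ and an entropy gap of two bits. Neither constant can be improved. Vanishing error is possible if and only if $k=n-o(n)$.

A promise about entropy is hard to verify, by the results of [15], so we also give a version that needs none (Theorem 13). The algorithm checks that its draw has at least $v$ coordinates equal to $-1$, and if so outputs $(2-o(1))v$ bits. For every monotone distribution, the probability that the check passes and the output lies in a given set of density $\beta$ obeys the bound above with $R=(n-v)/v$. The factor 2 is optimal.

Finally, for strong Santha–Vazirani sources, where adjacent points have probabilities within a factor $\lambda$, we obtain the analogous optimal result with $R=\lambda$ (Theorem 15).

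**Our techniques.** Identify a point with its set of $-1$ coordinates, so that deleting an element never decreases its probability. Min-entropy $k$ forces a typical draw to have at least about $w=(1-\tau)n$ elements. Fix a set of outputs of density $\beta$. Color a point red if its output lies in this set, and blue otherwise.

Suppose that a $\beta$ fraction of the deletions of each point are red, and likewise for its insertions. Then a red point has at least $(1-\beta)w$ blue deletions, each at least as likely as itself, while a blue point has at most $\beta(n-w)$ red insertions. Hence
$$(1-\beta)\,w\,\Pr[\text{red}]\le\beta\,(n-w)\,\Pr[\text{blue}],$$
which is the desired bound. Like the isoperimetric inequality in [15], this uses monotonicity through a sum over edges of the cube.

The supposition cannot hold everywhere, since a point has only $n$ neighbors and we must handle every subset of a much larger range. Our main technical step is a map for which it holds with high probability under every monotone distribution of sufficient entropy. The sorted list of elements of a draw is a Chor–Goldreich source [5]. A condenser of Goodman, Li and Zuckerman [11] therefore turns the first few elements into a string with polylogarithmic entropy gap. Using this string as an extractor seed would give only that same bound on the gap of the output. We use it instead as the key of a hash function, which assigns $t$-wise independent seeds to the *neighbors* of the draw. So few keys produce an uneven neighborhood that the gap of the key disappears from the final bound.

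**Other related results.** Santha and Vazirani [17] and Chor and Goldreich [5] showed that their sources admit no deterministic extraction. Doron, Moshkovitz, Oh and Zuckerman [7] showed that Chor–Goldreich sources with constant block length and entropy rate can nevertheless be condensed to a constant entropy gap; see also [8]. The result of [11] covers arbitrary block lengths and rates. Applied directly to the sorted list, it yields about $w\le k/2$ bits with gap $\mathrm{polylog}(n)$, and no nontrivial bound on the distance from uniform. Gavinsky and Pudlák [10] give condensers that raise the entropy rate of strong Santha–Vazirani sources. These works do not determine the optimal gap to within $o(1)$.

Obtaining a seed from the source itself is an idea used in [9], and seeds with a small entropy gap are used in [2, 11]. Our lower bound adapts the reweighting argument of Reingold, Vadhan and Wigderson [14]. Work on monotone distributions over the cube since [15], such as [16, 3, 12], concerns learning and testing.

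**Outline of paper.** Section 2 contains notation and the known results that we use. Section 3 presents and analyzes the algorithm, and Section 4 proves that it is optimal. Section 5 treats sources with no entropy promise and strong Santha–Vazirani sources.

## 2 Preliminaries

We write $\log$ for the base 2 logarithm and $H$ for the binary entropy function, and we assume throughout that $n$ is sufficiently large. We identify $x\in\{-1,1\}^n$ with the set $S=\{i:x_i=-1\}\subseteq[n]$. The letter $X$ denotes a draw from $p$, and $F(p)$ is the distribution of $F(X)$. The *distance* between distributions is statistical distance, which is half the $L_1$ distance. A distribution has *min-entropy at least $k$* if all its probabilities are at most $2^{-k}$. A distribution over $\{0,1\}^m$ has *entropy gap* at most $g$ if its min-entropy is at least $m-g$. The *density* of $B\subseteq\{0,1\}^m$ is $|B|/2^m$.

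For a constant $\lambda\ge1$, we say that $p$ is *$\lambda$-monotone* if $p(S\cup\{i\})\le\lambda p(S)$ for all $S$ and all $i\notin S$. Thus monotone means 1-monotone; larger $\lambda$ is needed only in Section 5.2. Fixing some coordinates of a $\lambda$-monotone distribution leaves a $\lambda$-monotone distribution on the rest. Moreover, conditioned on any event determined by the other coordinates,
$$\Pr[i\in X]\le \frac{\lambda}{1+\lambda}=2^{-\kappa},\qquad\text{where }\kappa=\log(1+1/\lambda)\le1. \tag{1}$$

Given $0<k\le n$, define the real numbers $w\in(0,n/2]$ and $R\ge1$ by
$$nH(w/n)=k,\qquad R=\frac{n-w}{w}.$$
Since $nH(w/n)\le w\log(en/w)$, we have $w\ge k/\log(en)$ whenever $k\ge\log(en)$. We also write
$$G_R(\beta)=\frac{R\beta}{1-\beta+R\beta}.$$

**Fact 1** *The largest probability that an $R$-flat distribution can give to a set of density $\beta$ is $G_R(\beta)$. An $R$-flat distribution has entropy gap at most $\log R$, and its distance from uniform is at most $\frac{\sqrt R-1}{\sqrt R+1}$.*

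Indeed, flatness gives $\mu(B)(1-\beta)\le R\beta(1-\mu(B))$, with equality when $\mu$ is proportional to $1+(R-1)\mathbf 1_B$. The function $G_R(\beta)-\beta$ is maximized at $\beta=1/(\sqrt R+1)$.

**Fact 2** *For integers $0\le v\le n/2$,*
$$\frac{2^{nH(v/n)}}{n+1}\le\sum_{i\le v}\binom ni\le2^{nH(v/n)}.$$
*For reals $0\le y<y'\le n/2$,*
$$2^{nH(y'/n)-nH(y/n)}\ge e^{(y'-y)^2/(2y')}.$$

The first statement is standard. For the second, the natural logarithm of the left side is $\int_y^{y'}\ln\frac{n-s}{s}\,ds\ge\int_y^{y'}(1-s/y')\,ds$.

A *$(u,b,\kappa)$-CG source* is a sequence of $u$ random symbols from $\{0,1\}^b$, each having min-entropy at least $\kappa$ conditioned on any values of the earlier ones. The next fact is Theorem 1 of [11] with $\alpha=1/2$, after truncating the output, which does not increase the gap. It matters that $g$ does not depend on $u$.

**Fact 3** [11] *There is an absolute constant $C$ with the following property. Let $g=C(b/\kappa)^C(b+\log(1/\epsilon))$, and let $r\le\kappa u/2$. There is an explicit map $\mathrm{Cond}:(\{0,1\}^b)^u\to\{0,1\}^r$ such that, for every $(u,b,\kappa)$-CG source $Y$ and every $E\subseteq\{0,1\}^r$,*
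$$\Pr[\mathrm{Cond}(Y)\in E]\le2^g\,|E|/2^r+\epsilon.$$

**Fact 4** [13] *For $4\le m\le n$ there is a polynomial-time map $\mathrm{Ext}:2^{[n]}\times\{0,1\}^d\to\{0,1\}^m$, with $d=O(\log^3n)$, such that $\mathrm{Ext}(Z,s)$ is $1/n$-close to uniform whenever $Z$ has min-entropy at least $m$ and $s$ is uniform and independent of $Z$.*

We use this as a sampler, following [18]. Given $B$ of density $\beta$, call $Q\subseteq[n]$ *unbalanced* for $B$ if $|\Pr_s[\mathrm{Ext}(Q,s)\in B]-\beta|>1/n$. There are at most $2^{m+1}$ unbalanced sets. Otherwise $2^m$ of them would err in the same direction, and the uniform distribution on these would contradict Fact 4.

**Fact 5** [1] *Let $t\ge4$ be even, and let $Z$ be a sum of $t$-wise independent $[0,1]$-valued random variables with $\mathbf E[Z]=\mu$. Then for all $A>0$,*
$$\Pr[|Z-\mu|\ge A]\le8\left(\frac{t\mu+t^2}{A^2}\right)^{t/2}.$$

## 3 A flattening algorithm

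This section proves our main result.

**Theorem 6** *There is an absolute constant $c\ge1$ such that the following holds for $\log^{3c}n\le k\le n$. The deterministic polynomial-time algorithm* `Flatten` *(see Figure 1), run with $\lambda=1$, computes a map $F$ to $m\ge k-\log^cn$ bits. For every monotone $p$ with min-entropy at least $k$, the distribution $F(p)$ is within distance $(\log^cn)/\sqrt k$ of an $R$-flat distribution.*

We first fix the parameters. Let $\ell=\lceil\log n\rceil$ and $b=\ell+1$, so that $b$ bits can encode any element of $[n]$ or either of two *blank* symbols. Let $g$ be as in Fact 3 with $\epsilon=n^{-5}$. Let $d\ge\ell$ be a seed length for Fact 4, padded if necessary. Let $t$ be the least even integer with $t\ge g+5\ell+4$, and set
$$u=\lceil2td/\kappa\rceil,\qquad D=(u+5)\ell+1,\qquad m=\lfloor k\rfloor-D.$$
All of $g,d,t,u,D$ are $\mathrm{polylog}(n)$. The algorithm is defined whenever $D+4\le k\le n$.

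Let $\mathrm{Cond}$ be the map of Fact 3 with $r=td$. A string $\sigma\in\{0,1\}^{td}$ specifies a polynomial $h_\sigma$ of degree less than $t$ over $\mathbb F_{2^d}$. We regard the residues modulo $n$ as distinct elements of this field. For uniform $\sigma$, the values of $h_\sigma$ at these residues are uniform and $t$-wise independent.

> **Algorithm** `Flatten` (input: $S\subseteq[n]$)
>
> 1. If $|S|<u$, output $0^m$.
> 2. Let $\mathrm{head}(S)$ consist of the $u$ smallest elements of $S$, and let $\mathrm{tail}(S)=S\setminus\mathrm{head}(S)$.
> 3. Apply $\mathrm{Cond}$ to $\mathrm{head}(S)$, listed in increasing order, to obtain $\sigma$.
> 4. Let $a=\sum_{i\in\mathrm{tail}(S)}i \bmod n$. Output $F(S)=\mathrm{Ext}(\mathrm{tail}(S),h_\sigma(a))$.

Figure 1: The algorithm that converts one draw into a nearly flat string.

For $|S|\ge u$, let $\mathrm{cut}(S)=\max\mathrm{head}(S)$, and define
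$$\mathrm{del}(S)=\{S\setminus\{i\}:i\in\mathrm{tail}(S)\},\qquad \mathrm{ins}(S)=\{S\cup\{i\}:i\notin S,\ i>\mathrm{cut}(S)\}.$$
All these sets have the same head as $S$, and $T\in\mathrm{del}(S)$ if and only if $S\in\mathrm{ins}(T)$. Also $|\mathrm{del}(S)|=|S|-u$ and $|\mathrm{ins}(S)|\le n-|S|$.

Let $B\subseteq\{0,1\}^m$ have density $\beta$. We say that $S$ is *fair* for $B$ if both $\mathcal N=\mathrm{del}(S)$ and $\mathcal N=\mathrm{ins}(S)$ satisfy
$$\Big|\,\#\{T\in\mathcal N:F(T)\in B\}-\beta|\mathcal N|\,\Big|\le2\sqrt{t\beta|\mathcal N|}+3t. \tag{2}$$
The main technical statement is that unfair points are rare.

**Theorem 7** *For every $\lambda$-monotone $p$ and every $B\subseteq\{0,1\}^m$,*
$$\Pr\big[\,|X|\ge u,\ p(X)\le2^{-k},\text{ and }X\text{ is not fair for }B\,\big]\le3n^{-4}.$$

Before proving it, we use it to carry out the edge count from the introduction.

**Corollary 8** *Let $v$ be an integer with $2u\le v\le n/2$, and put $\rho=(n-v)/v$ and $\eta=\sqrt{u/v}$. Let $p$ be monotone, and suppose that*
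$$\Pr[\,|X|\ge v-1\text{ and }p(X)>2^{-k}\,]\le n^{-4}.$$
*Let $B_1,B_2\subseteq\{0,1\}^m$ have densities $\beta_1,\beta_2$, and put*
$$a_1=\Pr[\,|X|\ge v\text{ and }F(X)\in B_1],\qquad a_2=\Pr[F(X)\in B_2].$$
*Then*
$$a_1\beta_2\le\rho\beta_1a_2+7\eta\,(a_1+a_2+\rho\beta_1)+8n^{-3}.$$

**Proof:** By Theorem 7 and the hypothesis, for each $i\in\{1,2\}$ the sets of size at least $v-1$ that are unfair for $B_i$ have total probability at most $4n^{-4}$. Note that $\eta^2\le1/2$ and $t/(v-u)\le2t/v\le\eta^2$.

Consider all pairs $(S,T)$ with $|S|\ge v$, $T\in\mathrm{del}(S)$, $F(S)\in B_1$ and $F(T)\in B_2$. Monotonicity gives
$$\sum_{(S,T)}\frac{p(S)}{|S|-u}\le\sum_{(S,T)}\frac{p(T)}{v-u}. \tag{3}$$

We group the left side by $S$. If $S$ is fair for $B_2$, then by (2) the fraction of $\mathrm{del}(S)$ mapped into $B_2$ is at least $\beta_2-2\eta-3\eta^2\ge\beta_2-5\eta$. So the left side of (3) is at least
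$$a_1(\beta_2-5\eta)-4n^{-4}.$$

We group the right side by $T$. Here $|\mathrm{ins}(T)|\le n-v+1$, and
$$\frac{n-v+1}{v-u}\le\rho\,\frac{1+\eta^2}{1-\eta^2}\le\rho(1+4\eta^2)\le3\rho.$$
If $T$ is fair for $B_1$, then by (2) the coefficient of $p(T)$ is at most
$$\rho\beta_1(1+4\eta^2)+2\eta\sqrt{3\rho\beta_1}+3\eta^2\le\rho\beta_1+7\eta(1+\rho\beta_1),$$
where we used $2\sqrt{3\rho\beta_1}\le1+3\rho\beta_1$. If $T$ is unfair, its coefficient is at most $n$. So the right side of (3) is at most
$$a_2\big(\rho\beta_1+7\eta(1+\rho\beta_1)\big)+4n^{-3}.$$
Comparing the two bounds and using $a_2\le1$ proves the corollary. ■

To prove Theorem 7 we need the following link to CG sources. For a set $Y$, form $\mathrm{list}(Y)$ by writing the elements of $Y$ in increasing order, continuing with independent uniformly random blank symbols, and keeping the first $u$ symbols.

**Claim 9** *If $Y$ is drawn from a $\lambda$-monotone distribution over subsets of $[j]$, where $j\le n$, then $\mathrm{list}(Y)$ is a $(u,b,\kappa)$-CG source.*

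**Proof:** Condition on a prefix of the list. Each blank is the next symbol with probability at most $1/2\le2^{-\kappa}$. An element $i$ can be next only if the prefix has no blank and all its elements are less than $i$. In that case the conditioning is determined by coordinates less than $i$. By (1), the conditional probability that $i\in Y$ is then at most $2^{-\kappa}$. ■

**Proof of Theorem 7:** Call $Q\subseteq[n]$ *exceptional* if some set at Hamming distance 1 from $Q$ is unbalanced for $B$. There are at most $n2^{m+1}$ exceptional sets, so at most $n^{u+1}2^{m+1}$ sets $S$ have an exceptional tail. Those among them with $p(S)\le2^{-k}$ have total probability at most
$$n^{u+1}2^{1-D}\le n^{-4}.$$

Now fix $j\in[n]$ and a non-exceptional $Q\subseteq[n]\setminus[j]$. If $\mathrm{cut}(S)=j$ and $\mathrm{tail}(S)=Q$, then the tails of the members of $\mathrm{del}(S)$ and $\mathrm{ins}(S)$ form the families
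$$\{Q\setminus\{i\}:i\in Q\}\qquad\text{and}\qquad\{Q\cup\{i\}:i>j,\ i\notin Q\}.$$
These depend only on $j$ and $Q$. Hence there is a set $E_{j,Q}\subseteq\{0,1\}^{td}$, consisting of the keys that make (2) fail for one of the two families, such that $S$ is unfair exactly when its key $\sigma$ lies in $E_{j,Q}$.

We bound the density of $E_{j,Q}$ by taking $\sigma$ uniform. Within either family, the element sums are distinct modulo $n$. The count in (2) is therefore a sum of $t$-wise independent indicators. No member of the family is unbalanced, so the mean $\mu$ of this count satisfies $\big|\mu-\beta|\mathcal N|\big|\le1$. Apply Fact 5 with
$$A=2\sqrt{t\mu+t^2}\le2\sqrt{t\beta|\mathcal N|}+2t+1.$$
Since $2t+2\le3t$, inequality (2) fails with probability at most $8\cdot2^{-t}$. Thus $E_{j,Q}$ has density at most $16\cdot2^{-t}\le2^{-g}n^{-5}$.

Next, condition on the event $X\setminus[j]=Q$. We do not condition on the value of $\mathrm{cut}(X)$. The set $Y=X\cap[j]$ then has a $\lambda$-monotone distribution. Whenever $|X|\ge u$ and $\mathrm{cut}(X)=j$, we have $\mathrm{head}(X)=Y$ and $\mathrm{tail}(X)=Q$, and the key of $X$ is $\mathrm{Cond}(\mathrm{list}(Y))$. By Claim 9 and Fact 3,
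$$\begin{aligned}
\Pr\big[\,|X|\ge u,\ \mathrm{cut}(X)=j,\ X\text{ unfair}\ \big|\ X\setminus[j]=Q\,\big]
&\le\Pr\big[\mathrm{Cond}(\mathrm{list}(Y))\in E_{j,Q}\ \big|\ X\setminus[j]=Q\big]\\
&\le2n^{-5}.
\end{aligned}$$
Multiply by $\Pr[X\setminus[j]=Q]$, and sum over non-exceptional $Q$ and over $j$. The unfair sets with non-exceptional tails have total probability at most $2n^{-4}$, and the theorem follows. ■

The last ingredient turns inequalities about pairs of sets into closeness to a flat distribution.

**Lemma 10** *Let $\pi$ be a distribution over $\{0,1\}^m$, and let $R\ge1$ and $\delta,\xi\ge0$. Suppose that all sets $B_1,B_2$, of densities $\beta_1,\beta_2$, satisfy*
$$\pi(B_1)\beta_2\le R\beta_1\pi(B_2)+\delta\big(\pi(B_1)+\pi(B_2)+R\beta_1\big)+\xi.$$
*Then $\pi$ is within distance $2\delta+\sqrt\xi$ of an $R$-flat distribution.*

**Proof:** Let $\varphi=2^m\pi$, and take expectations under the uniform distribution. Since $\mathbf E(\varphi-1)_+=\mathbf E(1-\varphi)_+$, the continuous function
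$$\theta\mapsto\mathbf E(\varphi-R\theta)_+-\mathbf E(\theta-\varphi)_+$$
is nonnegative at $1/R$ and nonpositive at $1$. Choose $\theta\in[1/R,1]$ at which the two expectations have a common value $\Delta$. Clipping $\varphi$ to $[\theta,R\theta]$ preserves its mean, and so gives an $R$-flat distribution at distance $\Delta$ from $\pi$.

Take $B_1=\{\varphi>R\theta\}$ and $B_2=\{\varphi<\theta\}$, and put $z=\beta_2+R\beta_1$. Then $\pi(B_1)=R\theta\beta_1+\Delta$ and $\pi(B_2)=\theta\beta_2-\Delta$. Consequently
$$\pi(B_1)\beta_2-R\beta_1\pi(B_2)=\Delta z,\qquad\pi(B_1)+\pi(B_2)\le z,\qquad\Delta\le z.$$
The hypothesis gives $\Delta z\le2\delta z+\xi$. If $\Delta>2\delta$, it follows that $(\Delta-2\delta)^2\le(\Delta-2\delta)z\le\xi$. ■

**Proof of Theorem 6:** Let $v=\lfloor w-3\sqrt{w\ln n}\rfloor$. If $c$ is large enough, then $v\ge w/2\ge2u$ and $D+1\le\log^cn$. By Fact 2 and the min-entropy bound,
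$$\Pr[\,|X|<v\,]\le2^{nH(v/n)-k}\le e^{-(w-v)^2/(2w)}\le n^{-4}.$$
The hypothesis of Corollary 8 holds because $p(X)\le2^{-k}$ always. Since $u\ge\ln n$, we also have
$$\rho=R\Big(1+O\Big(\frac{w-v}{w}\Big)\Big)=R(1+O(\eta)).$$
Corollary 8 therefore shows that $\pi=F(p)$ satisfies the hypothesis of Lemma 10 with $\delta=O(\eta)$ and $\xi=9n^{-3}$. The resulting distance is
$$O\big(\sqrt{u/w}\big)+3n^{-3/2}=O\big(\sqrt{u\log n/k}\big),$$
which is at most $(\log^cn)/\sqrt k$ for large enough $c$. ■

## 4 Lower bounds

Theorem 6 says that for every test $\psi:\{0,1\}^m\to[0,1]$, the expectation of $\psi(F(X))$ is at most $M_R(\psi)+o(1)$, where
$$M_R(\psi)=\max\{\mathbf E_\mu[\psi]:\mu\text{ is }R\text{-flat}\}.$$
This guarantee is unchanged if the outputs are relabeled. We show that no function has a better guarantee of this kind for even one test.

**Theorem 11** *Let $\log^3n\le k\le n$. Let $F:\{-1,1\}^n\to\{0,1\}^m$ and $\psi:\{0,1\}^m\to[0,1]$ be arbitrary. There are a permutation $\zeta$ of $\{0,1\}^m$ and a monotone $p$ with min-entropy at least $k$ such that*
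$$\mathbf E[\psi(\zeta(F(X)))]\ge M_R(\psi)-O\big(\sqrt{\log n/w}\big).$$
*In particular, for every multiple $\beta\in[0,1]$ of $2^{-m}$, some such $p$ and some $B$ of density $\beta$ satisfy*
$$\Pr[F(X)\in B]\ge G_R(\beta)-O\big(\sqrt{\log n/w}\big).$$

The idea is that the outermost layer of a Hamming ball can be thinned arbitrarily without violating monotonicity.

**Proof:** We start with two observations. First, $R$-flat distributions are the normalizations of weight vectors in $[1,R]^{2^m}$. A ratio of linear functions with positive denominator attains its maximum over this box at a vertex. So $M_R(\psi)$ is attained by weights $1+(R-1)\mathbf 1_B$ for some $B$.

Second, let $1\le R'\le R$. Capping the weights of an $R$-flat distribution $\mu$ at $R'$ gives an $R'$-flat distribution that is pointwise at least $(R'/R)\mu$. Hence
$$M_{R'}(\psi)\ge M_R(\psi)-(1-R'/R). \tag{4}$$

Let $j=2\sqrt{w\ln(n+1)}$ and $r=\lceil w+j\rceil$, so that $r\le2w$. If $r>n/2$, then $R\le1+O(j/w)$. In this case take $p$ uniform. For a random $\zeta$ the expectation is $M_1(\psi)$, and (4) finishes the proof.

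Now suppose $r\le n/2$. Let $V=\sum_{i\le r}\binom ni$, let $V'=\sum_{i\le r+1}\binom ni$, and let $R'=V'/V\ge1$. By Fact 2,
$$V\ge\frac{2^ke^{j^2/(4w)}}{n+1}=2^k.$$
Since $\binom n{i+1}\ge\frac{n-r}{r+1}\binom ni$ for all $i\le r$, we also have
$$R'\ge\frac{n-r}{r+1}\ge R\,(1-O(j/w)).$$

Let $B$, of density $\beta$, be a set at which $M_{R'}(\psi)$ is attained. For a permutation $\zeta$, define
$$\mathcal A_\zeta=\{S:|S|\le r\}\cup\{S:|S|=r+1,\ \zeta(F(S))\in B\}.$$
This family is closed under taking subsets and has at least $2^k$ members. The uniform distribution on it is thus monotone, with min-entropy at least $k$.

For uniformly random $\zeta$, each $\zeta(F(S))$ is uniform. Therefore
$$\frac{\mathbf E_\zeta\sum_{S\in\mathcal A_\zeta}\psi(\zeta(F(S)))}{\mathbf E_\zeta|\mathcal A_\zeta|}=\frac{V\,\mathbf E[\psi]+(V'-V)\,\mathbf E[\psi\mathbf 1_B]}{V+(V'-V)\beta}=M_{R'}(\psi).$$
So for some $\zeta$, the average of $\psi\circ\zeta\circ F$ over $\mathcal A_\zeta$ is at least $M_{R'}(\psi)$. If $R'\ge R$ we are done, and otherwise we apply (4). For the last statement of the theorem, take $\psi$ to be an indicator function and use Fact 1. ■

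**Corollary 12** *Let $\log^{3c}n\le k\le n$ and $2\log n\le m\le k-\log^cn$. Consider maps to $m$ bits, applied to monotone distributions of min-entropy at least $k$.*

*(i) The least achievable worst-case distance from uniform is*
$$\frac{\sqrt R-1}{\sqrt R+1}\pm O\Big(\frac{\log^cn}{\sqrt k}\Big).$$

*(ii) The least entropy gap achievable up to distance $o(1)$ is $\log R\pm o(1)$. The least flatness ratio achievable up to distance $o(1)$ is $(1\pm o(1))R$.*

**Proof:** Truncating the output preserves $R$-flatness, so the upper bounds follow from Theorem 6 and Fact 1.

For the lower bound in (i), apply Theorem 11 with $\beta$ equal to $1/(\sqrt R+1)$ rounded up to a multiple of $2^{-m}$. Since $G_R$ is increasing, rounding costs at most $2^{-m}$.

For (ii), an $R'$-flat distribution has gap at most $\log R'$, so it suffices to treat the gap. Suppose the output of some map is always within $\gamma=o(1)$ of a distribution with gap at most $\log R'$. We may assume that $\gamma$ is at least $1/n$ and at least the error term in Theorem 11. Since $R2^{-m}\le1/n$, some multiple $\beta$ of $2^{-m}$ has $\sqrt\gamma\le R\beta\le2\sqrt\gamma$. Then
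$$R'\beta+\gamma\ge G_R(\beta)-\gamma\ge R\beta(1-2\sqrt\gamma)-\gamma,$$
and so $R'\ge(1-4\sqrt\gamma)R$. ■

## 5 Other models of the source

### 5.1 Monotone sources with no entropy promise

We now assume nothing about $p$ except monotonicity. The user fixes a threshold $v$ and rejects the draw if $|X|<v$.

**Theorem 13** *Let $v$ be an integer with $\log^{3c}n\le v\le n/2$, and let $\rho=(n-v)/v$. There is a polynomial-time map $F$ to $m\ge2v-O(\sqrt{v\log n})$ bits such that, for every monotone $p$ and every $B\subseteq\{0,1\}^m$ of density $\beta$,*
$$\Pr[\,|X|\ge v\text{ and }F(X)\in B\,]\le G_\rho(\beta)+O\Big(\frac{\log^cn}{\sqrt v}\Big).$$

Monotonicity immediately gives $p(S)\le2^{-|S|}$. The next lemma shows that the exponent can nearly be doubled outside a set of small probability.

**Lemma 14** *For every monotone $p$ and every $s\ge0$,*
$$\sum_Sp(S)^{1+s}\,(2^{1+s}-1)^{|S|}\le1.$$
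*Consequently, for all $v,j>0$,*
$$\Pr[\,|X|\ge v\text{ and }p(X)>2^{-(2v-j)}\,]\le e^{-j^2/(4v)}.$$

**Proof:** We prove the first inequality for all $n\ge0$ by induction, the case $n=0$ being trivial. Let $q=\Pr[n\in X]$, so that $q\le1/2$. Conditioning on the last coordinate leaves a monotone distribution, so the sum is at most
$$(1-q)^{1+s}+(2^{1+s}-1)\,q^{1+s}.$$
This is convex in $q$ and equals 1 at both $q=0$ and $q=1/2$. Hence it is at most 1.

For the second inequality, let $f(s)=\log(2^{1+s}-1)$. We have $f(0)=0$ and $f'(0)=2$, and $f''(s)\ge-2\ln2$ for $s\ge0$. Thus $f(s)\ge2s-s^2\ln2$. By Markov's inequality, the probability in question is at most
$$2^{(2v-j)s-vf(s)}\le2^{-js+vs^2\ln2}.$$
Now take $s=j/(2v\ln2)$. ■

**Proof of Theorem 13:** Run `Flatten` with $k=2(v-1)-4\sqrt{(v-1)\ln n}$. Since $D\le\sqrt v$, the output length is as claimed. Lemma 14, applied with $v-1$ in place of $v$, gives the hypothesis of Corollary 8.

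Take $B_1=B$ and let $B_2$ be its complement, so that $a_1+a_2\le1$. Then
$$a_1(1-\beta)\le\rho\beta(1-a_1)+7\eta(1+\rho\beta)+8n^{-3}.$$
Since $1-\beta+\rho\beta\ge\max(1,\rho\beta)$, rearranging gives $a_1\le G_\rho(\beta)+14\eta+8n^{-3}$. ■

The output length is optimal up to lower-order terms. A draw from a monotone subcube of dimension $2v$ is accepted with probability at least $1/2$, and it has at most $2^{2v}$ possible images. Taking $B$ to be the set of these images shows that the guarantee forces $m\le2v+\log n+O(1)$.

In general, spending additional draws on testing the source does not certify more entropy. Fix $1/2<\tau<1$ and $N=2^{o(n)}$. By Claims 7 and 11 of [15], $N$ draws cannot reliably distinguish $\mathcal P_\tau$ from a mixture of $100N^2$ random monotone subcubes, in which each coordinate is free with probability $2(1-\tau)$. By a Chernoff bound, this mixture has support size at most $2^{2(1-\tau)n+o(n)}$ with high probability. Theorem 13 already obtains $2(1-\tau)n-o(n)$ bits from a single draw of $\mathcal P_\tau$.

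### 5.2 Strong Santha–Vazirani sources

For a constant $\lambda>1$, a *strong Santha–Vazirani source with ratio $\lambda$* is a distribution with $p(x)\le\lambda p(y)$ for all adjacent points $x,y$ of the cube [14, 10]. Equivalently, each bit has odds between $1/\lambda$ and $\lambda$ conditioned on all the others. Such a source is $\lambda$-monotone and has min-entropy at least $\kappa n$.

**Theorem 15** *Let $\kappa n\le k\le n$. Algorithm* `Flatten` *outputs $k-\mathrm{polylog}(n)$ bits, and it maps every such source of min-entropy at least $k$ to within $\mathrm{polylog}(n)/\sqrt n$ of a $\lambda$-flat distribution.*

*Conversely, for every map $F$ and every test $\psi$, there are a permutation $\zeta$ and such a source, of min-entropy at least $n-\log\lambda$, with $\mathbf E[\psi(\zeta(F(X)))]\ge M_\lambda(\psi)$.*

In particular, the optimal error for extracting many bits from these sources is $\frac{\sqrt\lambda-1}{\sqrt\lambda+1}\pm o(1)$.

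**Proof:** Call $S$ *good* if $|S|\ge u$ and $\mathrm{cut}(S)\le n/2$. Given the earlier coordinates, each coordinate belongs to $X$ with probability at least $1/(1+\lambda)$. By a Chernoff bound, $X$ is good with probability at least $1-n^{-4}$.

For good $S$, let $\mathcal N(S)=\mathrm{del}(S)\cup\mathrm{ins}(S)$. This family has $n-\mathrm{cut}(S)\ge n/2$ members. The relation $T\in\mathcal N(S)$ is symmetric and preserves the cut. If $S$ is good and is fair for a set of density $\beta$, then by (2) the fraction of $\mathcal N(S)$ mapped into that set is within $\delta=O(\sqrt{t/n})$ of $\beta$.

Let $\pi=F(p)$. Sum the inequality
$$\frac{p(S)}{|\mathcal N(S)|}\le\lambda\,\frac{p(T)}{|\mathcal N(T)|}$$
over all good $S$ and all $T\in\mathcal N(S)$ with $F(S)\in B_1$ and $F(T)\in B_2$. By Theorem 7,
$$\pi(B_1)(\beta_2-\delta)-4n^{-4}\le\lambda\big(\pi(B_2)(\beta_1+\delta)+3n^{-4}\big).$$
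Lemma 10 with $R=\lambda$ now gives the first statement.

For the converse, let $B$ be a set at which $M_\lambda(\psi)$ is attained. Following [14], give $S$ weight $\lambda$ if $\zeta(F(S))\in B$, and weight 1 otherwise. After normalization this is a source of the required kind. For random $\zeta$, the expected weighted sum of $\psi\circ\zeta\circ F$, divided by the expected total weight, equals $M_\lambda(\psi)$. So some $\zeta$ attains at least this value. ■
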